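# When Should a UAV Serve Only One Hotspot? A Battery Threshold of Sharp Order for General User Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that sells mobile services spends one battery on flying, hovering and serving users. Wang and Duan showed that it should serve a single hotspot, assuming one exponential valuation distribution for all hotspots and two monotonicity properties of the energy allocation. We keep their continuous-time model, with Poisson arrivals, dynamic prices, and a route and energy allocation fixed before take-off. We drop the monotonicity assumptions and let each hotspot have its own valuation distribution with finite mean. Suppose that one service uses energy $c$, and that at most $a$ users arrive on average while the UAV spends energy $c$ on hovering. A single hotspot is optimal for every battery size if the distributions coincide or if $a\le 1/9$. In general it need not be optimal, and the worst-case energy on arrival that guarantees its optimality is $\Theta(ca^4/\log a)$ as $a\to\infty$. In every instance, a single hotspot with extra energy $c$ earns at least as much as any route, and no smaller multiple of $c$ suffices. We also characterize the valuation distributions for which the optimal service capacity is nondecreasing in the arrival rate at every energy budget.

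## I. Introduction

UAVs can bring Internet access, edge computing and cached content to places where users gather. These places differ in how many users they attract, and also in how much the users will pay. A stadium may offer many cheap requests, while a business district offers a few valuable ones. An operator must decide whether to spend the battery at one such hotspot or to divide it along a route.

Wang and Duan [1] modeled this decision in three stages: deployment, allocation of energy between hovering time and service capacity, and dynamic pricing. A journal version appeared as [2]. The two theorems of [1] concern Poisson arrivals and exponential valuations. Theorem 4.1 there divides the arrival rates into three regimes for the optimal capacity. Theorem 5.1 there states that a single UAV should serve only one hotspot when hotspots differ in arrival rate and distance. It further assumes that the optimal hovering time increases with the energy budget and that the optimal capacity increases with the arrival rate. The first assumption is restrictive, since the hovering time drops at each budget where one more unit of capacity becomes optimal. Hotspots with different valuation distributions are not covered.

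The pricing stage belongs to the revenue management literature. Gallego and van Ryzin [3] established monotonicity of marginal values, a deterministic upper bound, asymptotic optimality of fixed prices, and the closed form for exponential demand. Dizdar, Gershkov and Moldovanu [4] allowed requests of different sizes. Here time and capacity are bought from one budget, which makes deployment resemble a knapsack problem. In a large knapsack, all but a bounded remainder goes to the most efficient item [5]. Our question is when even the remainder should stay at one hotspot, so estimates with an error that grows with the budget cannot answer it.

The contributions of this paper are as follows.

- *Distribution-free inequalities for dynamic pricing (Section III):* We bound the optimal profit by its marginal values, strengthen the deterministic upper bound, and control the curvature of the profit in time.
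- *Exact condition for threshold-based energy allocation (Section IV):* The optimal capacity is nondecreasing in the arrival rate for all budgets if and only if a certain elasticity is nondecreasing. This holds for exponential valuations, which proves the second assumption of [1]. It fails for some regular distributions.
- *Battery threshold for single-hotspot deployment (Section V):* We extend [1, Theorem 5.1] to any common valuation distribution, without its auxiliary assumptions. Our main result allows a different distribution at each hotspot. It determines, up to a constant factor for large arrival rates, the worst-case battery size beyond which one hotspot is exactly optimal. It also gives tight guarantees for every battery size.

## II. System Model and Problem Formulation

A UAV leaves its station with energy $B_0$. Hotspot $m\in\{1,\dots,M\}$ lies at distance $D_m$ from the station, and all distances satisfy the triangle inequality. A unit of flying distance or hovering time uses one unit of energy. A unit of service capacity uses $c>0$.

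Users reach hotspot $m$ as a Poisson process of rate $\alpha_m>0$. Their private valuations are independent and nonnegative, with distribution $F_m$. Throughout, **each $F_m$ has a finite positive mean**. We assume neither a density nor regularity.

In Stage III, the UAV has capacity $k$ and hovering time $T$ at a hotspot, whose index we omit. It posts prices dynamically, and a user buys if the valuation $v$ is at least the price. Let $G(p)=\Pr(v\ge p)$, let $\bar v\le\infty$ be the upper end of the support, and put

$$H(z)=\max_{p\ge0}(p-z)G(p),\qquad h=H(0),\qquad q(z)=-H'(z+).\tag{1}$$

The function $H$ is nonnegative, convex and 1-Lipschitz. It is positive exactly when $z<\bar v$, and it tends to zero because $H(z)\le \mathbb E(v-z)^+$. Hence $q$ is nonincreasing, and $0<q\le1$ on $[0,\bar v)$.

By the standard Bellman equation [3], the optimal expected profit is $R_k(T)=r_k(\alpha T)$, where

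$$r_0\equiv0,\qquad r_k(0)=0,\qquad r_k'=H(\Delta_k),\qquad \Delta_k:=r_k-r_{k-1}.\tag{2}$$

In Stage II, the UAV divides the energy $B$ assigned to a hotspot and earns

$$V(B)=\max_{k\in\mathbb Z,\ 0\le k\le B/c}R_k(B-ck).\tag{3}$$

The function $V$ is continuous and nondecreasing, and it is positive exactly when $B>c$.

In Stage I, the UAV chooses a route and energies $B_m$ for the hotspots on it. These energies and the route length sum to at most $B_0$. As in [1], Stages I and II are decided before take-off. We compare

$$\Psi^*(B_0)=\max_{\text{route},\,(B_m)}\sum_mV_m(B_m)\qquad\text{and}\qquad \Psi^1(B_0)=\max_mV_m(B_0-D_m).\tag{4}$$

A single hotspot is *optimal* if these two values are equal. Hotspots with $B_0-D_m\le c$ yield nothing and are discarded. Thus the energy on direct arrival at any hotspot is at least
$$\underline B:=B_0-\max_mD_m>c.$$

## III. Dynamic Pricing under General Valuations in Stage III

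We start with the classical structure of the profit [3], in a form that needs no smoothness. Write $q_k(x)=q(\Delta_k(x))$.

**Proposition 3.1.** *For $x>0$, we have $\bar v>\Delta_1(x)>\Delta_2(x)>\dots>0$ and $\Delta_k'(x)>0$. Each $q_k$ is nonincreasing, each $r_k$ is concave, and almost everywhere*
$$r_k''=-q_k\Delta_k'=-q_k(r_k'-r_{k-1}').\tag{5}$$

The next proposition takes the place of the exponential closed form.

**Proposition 3.2.** *Let $k\ge1$.*

*(a) For all $x\ge0$,*
$$r_k(x)\le x\,r_k'(x)+k\,\Delta_{k+1}(x).\tag{6}$$

*(b) For all $x\ge0$ and $0\le z<\bar v$,*
$$r_k(x)\le kz+xH(z)-H(z)\ln\Big(1+\frac z{H(z)}\Big).\tag{7}$$

*(c) Let $S_k$ be the sum of $k$ independent exponential variables of mean one. For almost every $x>0$, there is an event $A$ with $\Pr(A)=r_k'(x)/h$ such that*
$$-x\,r_k''(x)\le h\,\mathbb E\big[(S_k-k)\mathbf 1_A\big].\tag{8}$$

Both propositions are proved in Appendix A.

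Inequality (6) expresses increasing returns to scale. The first two terms on the right of (7) are the Lagrangian form of the deterministic bound of [3]. The last term is a loss that no policy avoids, because random arrivals leave either time or capacity unused. Inequality (8) limits how fast the marginal value of time can fall.

## IV. Energy Allocation under General Valuations in Stage II

### A. Optimal Capacity versus Arrival Rate

The response of capacity to demand is governed by the elasticity of $H$. For $0\le z<\bar v$, define
$$\eta(z)=\frac{z\,q(z)}{H(z)},\qquad \sigma(z)=\frac{\eta(z)}{1+\eta(z)}.\tag{9}$$
For $B>c$, let $K=\lceil B/c\rceil-1$ be the largest capacity that leaves positive hovering time.

**Theorem 4.1.**

*(a) For every valuation distribution, $R_k(B-ck)$ is strictly concave in the integer $k\in[0,B/c]$.*

*(b) Suppose that $\eta$ is nondecreasing. For every $B>c$ there are thresholds*
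$$0=\alpha^{(0)}<\alpha^{(1)}\le\dots\le\alpha^{(K)}=\infty,$$
*of which the finite ones are distinct, such that capacity $k\in\{1,\dots,K\}$ is optimal if and only if $\alpha^{(k-1)}\le\alpha\le\alpha^{(k)}$.*

*(c) Suppose that $\eta$ is not nondecreasing. For every $c$ there are rates $\alpha_1<\alpha_2$ such that, for all large $B$, every optimal capacity at $\alpha_2$ is smaller than every optimal capacity at $\alpha_1$.*

Appendix B contains the proof. It also shows that (b) applies whenever $\ln G(e^w)$ is concave in $w$. This is the increasing generalized failure rate property [6], which exponential, uniform, Rayleigh and lognormal valuations have. In particular, the medium regime of [1, Theorem 4.1] splits into consecutive intervals, one for each capacity.

Regularity, meaning an increasing virtual valuation, is not enough. Let $z$ solve $z=\alpha cH(z)$. The proof of (c) shows that if $H$ is differentiable at $z$, then any optimal capacity $k^*$ satisfies
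$$ck^*/B\to\sigma(z)\qquad(B\to\infty).\tag{10}$$
Take $G(p)=(p-1)^{-2}$ for $p\ge2$, whose virtual valuation is $(p+1)/2$. Then $H(z)=1/(4(z-1))$ for $z\ge3/2$. For $\alpha c\ge3$, the limit in (10) is $\frac12\big(1+(1+\alpha c)^{-1/2}\big)$, which decreases with $\alpha$.

### B. Optimal Profit versus Energy Budget

For one hotspot, write
$$a=\alpha c,\qquad L=\ln(1+a),\qquad \Gamma(B)=\max_{0<b\le B}\frac{V(b)}b .$$
Because capacity is an integer, the profit per unit of energy $V(B)/B$ can fall below its earlier peak $\Gamma(B)$. We first bound this rounding loss.

**Proposition 4.1.** *For every valuation distribution and every $B>c$,*
$$V(B)\ge\Gamma(B)\,(B-\rho c)\tag{11}$$
*with $\rho=\min\{1,a/2\}$. If $a\ge2$, then (11) also holds with $\rho=34a\sqrt{cL/B}$.*

In contrast, a stop that uses at most half of the energy has a loss that does not vanish as $B$ grows.

**Proposition 4.2.** *For every valuation distribution and $c<b\le B/2$,*
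$$V(b)\le\Gamma(B)\Big(b-\frac{L}{16a}\,c\Big).\tag{12}$$

Appendices C and D contain the proofs.

## V. Optimal Deployment to Heterogeneous Hotspots in Stage I

### A. When One Hotspot Is Optimal

Once valuations differ, a second hotspot can help, even in the exponential case. With mean valuation $\mu$, the closed form is $R_k(T)=\mu\ln\sum_{i=0}^k(\alpha T/e)^i/i!$ [1], [3]. Let $c=1$ and $B_0=2.5$, and place two hotspots at the station.

- Hotspot 1 has mean $1$ and rate $8e$. Alone it earns $\ln13$.
- Hotspot 2 has rate $\alpha_2\to\infty$ and mean $\ln 13/(2\ln\alpha_2)$. In the limit it earns $\frac12\ln13$ per unit of capacity in any positive time, so alone it also earns $\ln13$.

Placing one unit at each hotspot earns $\ln5+\frac12\ln13$ in the limit, a gain of more than 12%. Our main theorem gives conditions that exclude such gains and bounds them in all other cases.

**Theorem 5.1.** *Consider any number of hotspots at any locations, with valuation distributions $F_m$ of finite positive mean.*

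*(a) A single hotspot is optimal under each of the following conditions:*

- *(i) all $F_m$ are equal;*
- *(ii) $\alpha_mc\le1/9$ for all $m$;*
- *(iii) for some $a\ge2$, we have $\alpha_mc\le a$ for all $m$ and*
$$\underline B\ \ge\ 3\cdot10^5\,\frac{c\,a^4}{\ln(1+a)}.\tag{13}$$

*(b) In every instance,*
$$\Psi^*(B_0)\le\Psi^1(B_0+c)\qquad\text{and}\qquad\Psi^1(B_0)\ge\Big(1-\frac c{\underline B}\Big)\Psi^*(B_0).$$

Appendix E contains the proof.

Case (i) already contains [1, Theorem 5.1], and it has an elementary proof. The other cases compare the two losses of Section IV-B. A route with several stops must give one of them at most half of the energy, and so it pays the loss in (12). A single stop pays only the rounding loss in (11). The resulting threshold depends on neither the distributions nor the number of hotspots.

The theorem also applies to $n$ UAVs that fly together and pool their capacity as in [1]. Their constraint $nT+ck\le nB$ is that of one UAV with service energy $c/n$.

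### B. Tightness of the Guarantees

**Theorem 5.2.**

*(a) For every sufficiently large $a$, there is a two-hotspot instance with $\alpha_1c=\alpha_2c=a$ and*
$$\underline B>\frac{c\,a^4}{100\ln(1+a)}$$
*in which $\Psi^*(B_0)>\Psi^1(B_0)$.*

*(b) For every $0\le\theta<1$, there are two-hotspot instances with $\Psi^*(B_0)>\Psi^1(B_0+\theta c)$. There are also two-hotspot instances with $\Psi^1(B_0)<(1-\theta c/\underline B)\Psi^*(B_0)$. In both cases $\underline B/c$ can be arbitrarily large.*

Appendix F contains the proof.

Let $\beta(a)$ be the infimum of all $\beta\ge 0$ such that a single hotspot is optimal in every instance with $\max_m\alpha_mc\le a$ and $\underline B\ge\beta c$. The two theorems give
$$\beta(a)=0\quad(a\le1/9),\qquad\qquad \beta(a)=\Theta\!\left(\frac{a^4}{\log a}\right)\quad(a\to\infty).$$

## VI. Conclusion

For preplanned routes and Poisson arrivals, a single hotspot is optimal under any common valuation distribution with finite mean. With different distributions, it stays optimal when arrivals are sparse or the battery is large. We determined the order of the worst-case battery threshold and showed that the energy of one extra service always compensates for serving one hotspot.

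We have not optimized the constants in Theorem 5.1(a). The lower bound uses distributions with atoms, so particular smooth families may have smaller thresholds. Routes that are revised in flight after observing sales are outside our model and are a natural next question.

## Appendix A: Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** We have $\Delta_1'=H(\Delta_1)$ and $\Delta_1(0)=0$. If $\bar v<\infty$, then $\bar v$ is an equilibrium of this Lipschitz equation. Hence in all cases $\Delta_1<\bar v$ and $\Delta_1'>0$.

For $k\ge2$, we have $\Delta_k'=H(\Delta_k)-H(\Delta_{k-1})$. Thus $d=\Delta_{k-1}-\Delta_k$ satisfies $d(0)=0$ and $d'=\Delta_{k-1}'-\nu d$, where $\nu(x)\in[0,1]$ is a difference quotient of $-H$. By induction, $d(x)>0$ for $x>0$. Since $H$ is strictly decreasing below $\bar v$, this gives $\Delta_k'>0$.

It follows that $q_k$ and $r_k'=H(\Delta_k)$ are nonincreasing. The function $r_k'$ is Lipschitz. The chain rule gives (5) outside a countable set, because $\Delta_k$ is strictly increasing and $H$ has countably many kinks. ∎

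**Proposition 3.2(a).** Put $e_k=xr_k'+k\Delta_{k+1}-r_k$. Then $e_0\equiv0$, $e_k(0)=0$, and
$$e_k-e_{k-1}=x\Delta_k'+k(\Delta_{k+1}-\Delta_k).$$
Convexity gives $\Delta_{k+1}'=H(\Delta_{k+1})-H(\Delta_k)\ge-q_k(\Delta_{k+1}-\Delta_k)$. With (5), almost everywhere
$$e_k'=-xq_k\Delta_k'+k\Delta_{k+1}'\ge-q_k(e_k-e_{k-1}).$$
If $e_{k-1}\ge0$, then $e_k'\ge-q_ke_k$, and so $e_k\ge0$. Induction proves (6). ∎

**Proposition 3.2(b).** Put $x_0=\ln(1+z/H(z))$, $\delta=H(z)x_0\le z$, and $E_k=kz+xH(z)-r_k$. We must show that $E_k\ge\delta$. We use the bound $H(w)\le H(z)+(z-w)^+$.

For $k=1$, comparison gives $r_1\le\psi$, where $\psi'=H(z)+(z-\psi)^+$ and $\psi(0)=0$. The function $\psi$ is concave, with $\psi(x_0)=z$ and $\psi'(x_0)=H(z)$. Hence $r_1(x)\le z+H(z)(x-x_0)$, which says $E_1\ge\delta$.

If $k\ge2$ and $E_{k-1}\ge\delta$, then
$$E_k'\ge-(z-\Delta_k)^+=-(E_k-E_{k-1})^+\ge-(E_k-\delta)^+ .$$
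Since $E_k(0)=kz\ge\delta$, the function $E_k$ never falls below $\delta$. ∎

**Proposition 3.2(c).** Consider a pure birth process that starts in state 1 and leaves state $j$ at rate $q_j(x)$ at time $x$. Construct its jump times from independent unit exponentials $\xi=(\xi_1,\dots,\xi_k)$ by
$$\tau_0=0,\qquad \tau_j(\xi)=\inf\Big\{y\ge\tau_{j-1}:\int_{\tau_{j-1}}^yq_j(s)\,ds\ge\xi_j\Big\}.$$
The functions $\Pr(\tau_j>x)$ and $r_j'(x)/h$ solve the same linear system, given by (5), with the same initial values. Hence they are equal.

Let $t\ge1$. Since $q_j$ is nonincreasing, $\int_{tu}^{tw}q_j\le t\int_u^wq_j$ for $0\le u\le w$. Induction on $j$ gives $\tau_j(t\xi)\ge t\,\tau_j(\xi)$. Let $A=\{\tau_k(\xi)>x\}$ and $S_k=\sum_j\xi_j$. Using the density of $t\xi$ relative to that of $\xi$, we obtain
$$\frac{r_k'(x/t)}h=\Pr(t\,\tau_k(\xi)>x)\le\Pr(\tau_k(t\xi)>x)=\mathbb E\big[t^{-k}e^{(1-1/t)S_k}\mathbf 1_A\big].$$
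Equality holds at $t=1$. Taking right derivatives there, as in the likelihood ratio method [7], gives (8) wherever $r_k''(x)$ exists. Differentiation under the expectation is justified by $\mathbb Ee^{S_k/2}<\infty$. ∎

## Appendix B: Proof of Theorem 4.1

**(a)** Let $d_k=R_{k+1}(B-c(k+1))-R_k(B-ck)$, $x=\alpha(B-ck)$ and $a=\alpha c$. Then
$$d_k=\Delta_{k+1}(x-a)-[r_k(x)-r_k(x-a)],$$
$$d_{k-1}=\Delta_k(x+a)-[r_k(x+a)-r_k(x)].$$
Proposition 3.1 gives $d_{k-1}>d_k$.

**(b)** For $0\le z<z'<\bar v$, monotonicity of $\eta$ and $q$ gives
$$0\le\eta(z')-\eta(z)\le q(z)\Big(\frac{z'}{H(z')}-\frac z{H(z)}\Big).$$
So $\eta$ and $\sigma$ are locally Lipschitz. Put $\sigma_k(x)=\sigma(\Delta_k(x))$. This is nondecreasing in $x$ and nonincreasing in $k$. It vanishes at $x=0$ and is positive afterwards. We first show that
$$w_k:=x\Delta_k'-(1-\sigma_k)\Delta_k>0\qquad(x>0).\tag{14}$$

By (9), $q_k(1-\sigma_k)\Delta_k=\sigma_kr_k'$. Hence (5) becomes
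$$-xr_k''=q_kw_k+\sigma_kr_k'.\tag{15}$$
Differentiating $w_k$ and using (15) for $k$ and $k-1$ yields, almost everywhere,
$$w_k'=-q_kw_k+q_{k-1}w_{k-1}+(\sigma_{k-1}-\sigma_k)r_{k-1}'+\sigma_k'\Delta_k.$$
The two middle terms are absent for $k=1$ and are nonnegative by induction otherwise. The last term is nonnegative and has a positive integral over every interval $(0,x)$. Since $w_k(0)=0$, an integrating factor gives (14).

Now suppose that $r_{k+1}(x)=r_k(y)$ with $0<x<y$. By (14) and (15), for almost every $s\in[x,y]$,
$$(s\,r_k'(s))'\le(1-\sigma_k(s))\,r_k'(s)\le(1-\sigma_{k+1}(x))\,r_k'(s).$$
Integrate, use $r_k(y)-r_k(x)=\Delta_{k+1}(x)$, and apply (14) for $k+1$:
$$y\,r_k'(y)-x\,r_k'(x)\le(1-\sigma_{k+1}(x))\,\Delta_{k+1}(x)<x\,\Delta_{k+1}'(x).$$
Thus $y\,r_k'(y)<x\,r_{k+1}'(x)$.

For $1\le k<K$, take $x=\alpha(B-c(k+1))$ and $y=\alpha(B-ck)$. The last inequality says that $d_k$, as a function of $\alpha$, has a positive derivative at each positive zero. Also $d_k(0)=0$ and $d_k'(0)=-ch<0$. Therefore $d_k$ is negative on an interval $(0,\alpha^{(k)})$ and positive beyond it, where $\alpha^{(k)}$ may be infinite. By (a), these thresholds are ordered, the finite ones are distinct, and they determine the optimal capacities as stated.

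**(c)** Let $z=\alpha cH(z)$ and $\gamma=z/c$, and let the price $p$ attain $H(z)$. Then $p\,\alpha G(p)=\gamma(1+c\alpha G(p))$. Post this price for time $T=B/(1+c\alpha G(p))$, with capacity $\lfloor\alpha G(p)T\rfloor$. The law of large numbers gives $\liminf_{B\to\infty}V(B)/B\ge\gamma$.

Let $s$ be any limit point of $ck^*/B$. By (7),
$$\gamma\le s\zeta/c+(1-s)\alpha H(\zeta)\qquad(0\le\zeta<\bar v),$$
with equality at $\zeta=z\in(0,\bar v)$. If $H$ is differentiable at $z$, the first-order condition is $s=(1-s)\alpha cq(z)=(1-s)\eta(z)$. This proves (10).

The function $\eta$ is right-continuous. If it is not nondecreasing, there are therefore points $0<z_1<z_2<\bar v$ of differentiability of $H$ with $\eta(z_1)>\eta(z_2)$. The rates $\alpha_i=z_i/(cH(z_i))$ satisfy $\alpha_1<\alpha_2$, and (10) proves (c). ∎

Finally, suppose that $\ln G(e^w)$ is concave. For $e^u<\bar v$,
$$\ln H(e^u)=\sup_{w>u}\big[w+\ln(1-e^{u-w})+\ln G(e^w)\big].$$
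The bracket is jointly concave in $(u,w)$, so the left side is concave in $u$. Its right derivative is $-\eta(e^u)$, and hence $\eta$ is nondecreasing.

## Appendix C: Proof of Proposition 4.1

Measure energy in units of $1/\alpha$, so that $\alpha=1$ and $c=a$. Put $g=\Gamma(B)$ and
$$\ell(j,y)=g\cdot(y+aj)-r_j(y).\tag{16}$$
Then $\ell(j,y)\ge0$ whenever $y+aj\le B$. Choose $k\ge1$ and $x>0$ with $b=x+ak\le B$ and $\ell(k,x)=0$. If $b=B$ there is nothing to prove, so let $b<B$.

**Step 1: the peak is within $a$ of $B$.** The point $x$ is an interior local minimum of $\ell(k,\cdot)$, so $r_k'(x)=g$. Since $r_k(x)=gx+gak$, inequality (6) gives $\Delta_{k+1}(x)\ge ga$. Thus $\ell(k+1,x)\le0$. Moreover $r_{k+1}'(x)>g$, so $\ell(k+1,x+\epsilon)<0$ for all small $\epsilon>0$. These allocations must exceed the budget, and therefore $d:=B-b\le a$.

Spending the remaining energy $d$ on hovering gives
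$$gB-V(B)\le\int_x^{x+d}(g-r_k'(y))\,dy\le\min\Big\{ga,\ \frac{a^2}2Q\Big\},\tag{17}$$
where $Q=\operatorname*{ess\,sup}_{y\ge x}(-r_k''(y))$. By (5), $-r_k''(y)\le r_k'(y)\le g$ for $y\ge x$. So $Q\le g$, which proves the first claim.

**Step 2: bounds at the peak.** Let $a\ge2$, so that $L\ge1$, and put $n=b/a$. We will show that
$$Q\le48g\sqrt{L/n}.\tag{18}$$
This follows from $Q\le g$ when $n<L$, so assume $n\ge L$.

Put $t=x/k$ and $\Lambda=\ln(1+a+t)\ge1$. Since $H$ is 1-Lipschitz and $k\Delta_k\le r_k$,
$$h\le H(\Delta_k(x))+\Delta_k(x)\le g+\frac{r_k(x)}k=ge^{\Lambda}.$$
Combining this with $r_k(x)\le hx$ gives $a\le t(a+t)$, and so $t\ge1/2$. Consequently
$$x=\frac{bt}{a+t}\ge\frac n3,\qquad \frac\Lambda t\le2\ln\Big(a+\frac32\Big)\le4L,\qquad \Lambda\le\ln(1+an)\le L+\sqrt n\le2\sqrt{Ln}.$$
The middle bound holds because $\ln(1+a+t)/t$ decreases in $t$. It follows that
$$\frac{\sqrt{k\Lambda}}x\le\sqrt{\frac{12L}n},\qquad\frac\Lambda x\le6\sqrt{\frac Ln}.\tag{19}$$

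**Step 3: curvature.** For $0<\vartheta\le1/2$,
$$\mathbb Ee^{\vartheta(S_k-k)}=\Big(\frac{e^{-\vartheta}}{1-\vartheta}\Big)^k\le e^{k\vartheta^2}.$$
Put $\lambda=\Lambda/\vartheta+k\vartheta$. From $w^+\le e^{\vartheta w}/\vartheta$ we get $\mathbb E(S_k-k-\lambda)^+\le e^{-\Lambda}/\vartheta$. By (8), for almost every $y\ge x$,
$$-y\,r_k''(y)\le\lambda\,r_k'(y)+h\,\mathbb E(S_k-k-\lambda)^+\le g\Big(\frac{2\Lambda}\vartheta+k\vartheta\Big).$$
With $\vartheta=\min\{1/2,\sqrt{2\Lambda/k}\}$, the right side is at most $g\max\{3\sqrt{k\Lambda},\,8\Lambda\}$. Now (19) gives (18).

Finally, $b>a\ge B-b$ implies $n\ge B/(2a)$. Substituting in (17) and (18) gives
$$gB-V(B)\le24\sqrt2\,ga^2\sqrt{aL/B}.$$
Since $24\sqrt2<34$, the second claim follows. ∎

## Appendix D: Proof of Proposition 4.2

Use the units and notation of (16), with $g=\Gamma(B)$. Write $V(b)=r_k(x)$, where $k\ge1$ and $x=b-ak>0$. For $\kappa=j+\theta$ with integer $j$ and $0\le\theta<1$, define
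$$\ell(\kappa,y)=(1-\theta)\ell(j,y)+\theta\,\ell(j+1,y),\qquad \mu(\kappa)=\min_{0\le y\le\kappa x/k}\ell(\kappa,y).$$
Since $2b\le B$, we have $\ell(\kappa,y)\ge0$ for $\kappa\le2k$ and $y\le2x$. Thus $\mu\ge0$ on $[k,2k]$. Writing $y=s\kappa$ with $s\in[0,x/k]$ shows that $\mu$ is Lipschitz there. We claim that, almost everywhere on this interval,
$$2\mu-\kappa\mu'\ge\theta gL.\tag{20}$$

Fix a noninteger $\kappa$ at which $\mu$ is differentiable, and let $y$ attain the minimum. For $\lambda$ near 1, we have $\mu(\lambda\kappa)\le\ell(\lambda\kappa,\lambda y)$, with equality at $\lambda=1$. The two derivatives at $\lambda=1$ therefore agree. With $z=\Delta_{j+1}(y)$, this gives
$$\mu-\kappa\mu'=(1-\theta)\big[y\,r_j'(y)+jz-r_j(y)\big]+\theta\big[yH(z)+(j+1)z-r_{j+1}(y)\big].$$
Applying (6) to the first bracket and (7) to the second yields
$$\mu-\kappa\mu'\ge\theta H(z)\ln\big(1+z/H(z)\big)\ge0.\tag{21}$$

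If $y=0$, then $\mu=ga\kappa\ge gL$, and (20) follows.

If $y>0$, minimality gives $\partial_y\ell(\kappa,y)\le0$, and hence $H(z)=r_{j+1}'(y)\ge g$. The function $u\ln(1+z/u)$ increases in $u$. It is also increasing and 1-Lipschitz in $z$. So (21) gives
$$\mu-\kappa\mu'\ge\theta g\ln(1+z/g)\ge\theta gL-\theta(ga-z)^+.$$
Furthermore $\mu=\ell(j,y)+\theta(ga-z)\ge\theta(ga-z)$ and $\mu\ge0$. Hence $\theta(ga-z)^+\le\mu$, which proves (20).

Inequality (20) says that $(\mu/\kappa^2)'\le-\theta gL/\kappa^3$. Integrating over $[k,2k]$ and using $\mu(2k)\ge0$, we obtain
$$gb-V(b)\ge\mu(k)\ge k^2gL\int_k^{2k}\frac{\kappa-\lfloor\kappa\rfloor}{\kappa^3}\,d\kappa\ge k^2gL\cdot\frac{k/2}{8k^3}=\frac{gL}{16}.$$
This is (12). ∎

## Appendix E: Proof of Theorem 5.1

Fix a route and an energy allocation with positive profit. Let $\mathcal A$ be the set of its hotspots with $B_m>c$; the others earn nothing. Put
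$$B=\min_{m\in\mathcal A}(B_0-D_m)\ge\underline B.$$
By the triangle inequality, the route is at least as long as $D_m$ for each $m\in\mathcal A$. Therefore
$$\sum_{m\in\mathcal A}B_m\le B,\qquad V_m(B)\le\Psi^1(B_0)\quad(m\in\mathcal A).\tag{22}$$

**(a)(i)** Running two pricing policies one after the other shows that $R_{k+k'}(T+T')\ge R_k(T)+R_{k'}(T')$. Hence each $V_m$ is superadditive. Let $i\in\mathcal A$ have the largest arrival rate. All hotspots share the increasing functions $r_k$, so $V_m\le V_i$ for $m\in\mathcal A$. By (22),
$$\sum_{m\in\mathcal A}V_m(B_m)\le\sum_{m\in\mathcal A}V_i(B_m)\le V_i(B)\le\Psi^1(B_0).$$

For the remaining parts, let $i\in\mathcal A$ instead maximize $\Gamma_m(B)$, and put $g=\Gamma_i(B)$. Then $V_m(B_m)\le gB_m$ for all $m\in\mathcal A$.

**(b)** The route earns at most $gB$. Applying (11) at the budget $B+c$, with $\rho\le1$, gives
$$\Psi^1(B_0+c)\ge V_i(B+c)\ge\Gamma_i(B+c)\,B\ge gB.$$
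Applying it at $B$ gives $\Psi^1(B_0)\ge g\cdot(B-c)\ge(1-c/\underline B)\,gB$.

**(a)(ii) and (iii)** In case (ii), set $a=1/9$. Adding users of valuation zero changes no profit, so we may assume that $\alpha_mc=a$ at every hotspot.

If $|\mathcal A|=1$, then (22) suffices. Otherwise some $j\in\mathcal A$ has $c<B_j\le B/2$. By Proposition 4.2, the route earns at most
$$g\cdot\Big(B-\frac L{16a}\,c\Big).$$
By Proposition 4.1, hotspot $i$ alone earns at least $g\cdot(B-\rho c)$. It remains to check that $\rho<L/(16a)$.

In case (ii), take $\rho=a/2$. The condition is $8a^2<L$, and indeed $8/81<\ln(10/9)$.

In case (iii), take $\rho=34a\sqrt{cL/B}$. The condition is $B>544^2ca^4/L$, which follows from (13). ∎

## Appendix F: Proof of Theorem 5.2

Let $\alpha_1=\alpha_2=1$, $c=a$ and $L=\ln(1+a)$. Place both hotspots at the station. By continuity, the strict inequalities in the theorem persist for small positive distances.

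At hotspot 1, every valuation equals 1. If $N_y$ is Poisson with mean $y$, then
$$r_j(y)=\mathbb E\min\{N_y,j\}=y\Pr(N_y\le j-1)+j\Pr(N_y\ge j+1),$$
$$\Delta_j(y)=\Pr(N_y\ge j),\qquad r_j'(y)=\Pr(N_y\le j-1),\qquad r_j''(y)=-\Pr(N_y=j-1).\tag{23}$$

Hotspot 2 has a rare high valuation, a familiar device in lower bounds for posted prices (see, e.g., [8]). Given $\gamma>0$ and a small $\epsilon>0$, its valuation is $\gamma/\epsilon$ with probability $\epsilon$ and $\gamma(1+a)$ otherwise. Then $H(\gamma a)=\gamma$, so (7) gives
$$V_2(s)\le\gamma s\qquad(s\ge0).\tag{24}$$
For $s\ge a+L$, take one unit of capacity. Post the high price for time $s-a-L$, and then the low price for time $L$. As $\epsilon\to0$, the expected profits of the two phases tend to $\gamma(s-a-L)$ and $\gamma(1+a)(1-e^{-L})=\gamma a$. Hence
$$\liminf_{\epsilon\to0}V_2(s)\ge\gamma(s-L)\qquad(s\ge a+L).\tag{25}$$

**(a)** Asymptotic notation in this part refers to $a\to\infty$. Put $k=\lceil a^4/(100L)\rceil$. By continuity, choose $x$ with
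$$\Pr(N_x\ge k+1)=a\Pr(N_x\le k-1).$$
Define
$$g=\Pr(N_x\le k-1),\qquad u=\Pr(N_x=k),\qquad b=x+ak,\qquad B_0=b+\tfrac32a.$$
Then $r_k(x)=gb$ and $B_0/c>k$.

*Step 1: Poisson estimates.* Stirling's formula gives $u\le k^ke^{-k}/k!=O(k^{-1/2})$. Since $(1+a)g+u=1$, we have $g\sim1/a$ and $\Pr(N_x>k)\to1$. Markov's inequality then gives $x\ge(1-o(1))k$.

Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem [9, Ch. XVI] gives
$$g=\Phi\Big(\frac{k-1-x}{\sqrt x}\Big)+O(x^{-1/2}).$$
The error is $o(1/a)$, so $(x-k)/\sqrt x\sim\sqrt{2L}$. Thus $x\sim k$ and $x-k\sim\sqrt{2kL}$.

Ratios of consecutive Poisson probabilities give $g\le u\sum_{i\ge1}(k/x)^i=uk/(x-k)$. Therefore
$$\frac{ua^2}8\ge(1-o(1))\,\frac{ga^2}8\sqrt{\frac{2L}k}=\Big(\frac{\sqrt{200}}8-o(1)\Big)gL\ge1.7\,gL\tag{26}$$
for large $a$.

Uniformly for $|j-k|\le3$ and $|y-x|\le3a/2$, we also have $\Pr(N_y=j)\sim u$. Indeed, $\Pr(N_x=j)\sim u$ because $x\sim k$, and
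$$\partial_y\ln\Pr(N_y=j)=j/y-1=O\big(\sqrt{L/k}\big)=o(1/a).$$

*Step 2: rounding loss at hotspot 1.* Define $\ell$ by (16), with the present value of $g$. Then $\ell(k,x)=0$, $\Delta_{k+1}(x)=ga$ and $r_k'(x)=g$. By (23), for $i\in\{0,1,2,3\}$, both $\ell(k+i,x)$ and $\partial_y\ell(k+i,x)$ are $O(u)$. On the range above, $\partial_y^2\ell(k+i,y)\sim u$. Taylor's formula gives
$$gB_0-r_{k+i}\big(B_0-a(k+i)\big)=\ell\big(k+i,\ x+(\tfrac32-i)a\big)\sim\frac{ua^2}8(3-2i)^2 .$$
These four values are asymptotically in the ratio $9:1:1:9$. By Theorem 4.1(a), the optimal capacity is therefore $k+1$ or $k+2$. With (26), for large $a$,
$$gB_0-V_1(B_0)\ge1.6\,gL.\tag{27}$$

*Step 3: the route.* Set $\gamma=V_1(B_0)/B_0<g$. By (24), $\Psi^1(B_0)=\gamma B_0$. Give energy $b$ to hotspot 1 and energy $3a/2\ge a+L$ to hotspot 2. By (25) and (27),
$$\liminf_{\epsilon\to0}\big(\Psi^*(B_0)-\Psi^1(B_0)\big)\ge(g-\gamma)b-\gamma L\ge\Big(1.6\,\frac b{B_0}-1\Big)gL.$$
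Since $b/B_0\to1$, this is positive for large $a$. Taking $\epsilon$ small proves (a).

**(b)** Fix $t\in(0,1)$ and an integer $n\ge2$. Set $B_0=(n+t)a$ and $\gamma=n/((n+1)a)$. With any budget below $(n+1)a$, hotspot 1 has capacity at most $n$ and so earns at most $n$. By (24), hotspot 2 also earns at most $n$.

Give energy $(n-1)a+\sqrt a$ to hotspot 1 and the rest to hotspot 2. Let $\epsilon\to0$ and then $a\to\infty$. By (25), the limiting profit is at least
$$n-1+\frac{(1+t)n}{n+1}=n+t-\frac{1+t}{n+1}.$$
Taking $t<1-\theta$ and $n$ large gives $\Psi^*(B_0)>n\ge\Psi^1(B_0+\theta c)$. Taking $t>\theta$ and $n$ large gives
$$\Big(1-\frac{\theta}{n+t}\Big)\Psi^*(B_0)>n\ge\Psi^1(B_0).$$
Since $\underline B/c=n+t$, both claims follow. ∎

## References

[1] X. Wang and L. Duan, "Dynamic pricing and capacity allocation of UAV-provided mobile services," in *Proc. IEEE INFOCOM*, 2019. arXiv:1812.02910.

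[2] X. Wang and L. Duan, "Economic analysis of unmanned aerial vehicle (UAV) provided mobile services," *IEEE Transactions on Mobile Computing*, doi:10.1109/TMC.2020.2973088.

[3] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, no. 8, pp. 999–1020, 1994.

[4] D. Dizdar, A. Gershkov, and B. Moldovanu, "Revenue maximization in the dynamic knapsack problem," *Theoretical Economics*, vol. 6, no. 2, pp. 157–184, 2011.

[5] P. C. Gilmore and R. E. Gomory, "The theory and computation of knapsack functions," *Operations Research*, vol. 14, no. 6, pp. 1045–1074, 1966.

[6] M. A. Lariviere, "A note on probability distributions with increasing generalized failure rates," *Operations Research*, vol. 54, no. 3, pp. 602–604, 2006.

[7] P. W. Glynn, "Likelihood ratio gradient estimation for stochastic systems," *Communications of the ACM*, vol. 33, no. 10, pp. 75–84, 1990.

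[8] P. Dütting, F. Fischer, and M. Klimm, "Revenue gaps for static and dynamic posted pricing of homogeneous goods," arXiv:1607.07105.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
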